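# Asymptotic Error of Bayesian Length Extrapolation on Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A linear dynamical system learned from sequences of one length also predicts longer sequences. When it has many redundant hidden states, short sequences do not identify it, and its Bayesian analysis has assumed a training length that grows with the state dimension. This paper shows that the Bayes method does not need such a length. Let $\nu$ be the observability index of the true system and $p$ the output dimension. Training length $\nu+p+2$ gives consistent prediction at every test length, whatever the number of redundant states. When this number is large, length $\nu+3$ suffices, and $\nu+2$ does not in general. From $n$ training sequences, the Bayes predictive distribution then has error of exact order $1/n$ beyond the training length, while one parameter drawn from the posterior has error of exact order $1/\sqrt n$. The effect is caused by the redundant process noises, and it disappears when their dimension is kept small.

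***key words:*** *Bayesian learning, linear dynamical systems, singular models, length extrapolation*

## 1. Introduction

Linear dynamical systems (LDS) describe a time series through a hidden state with linear dynamics [1]. Their parameters do not depend on the length of the series, so a model trained on short records can be applied to long ones. The true state dimension is usually unknown, and the learning model is often given more states than necessary. Such a model is singular, and its Bayesian behavior is governed by the singularities in the parameter space [2].

Naito and Yamazaki [3] studied these singularities for $n$ independent sequences of length $T$ generated by white noise. They bounded the marginal likelihood and the generalization error, and found that the Kullback information is quartic in the coefficients of the process noise. They took $T$ long enough for the parameters to be learned completely, for example larger than their number, and tested on sequences of the same length. Yamazaki [4] had earlier derived a necessary length for complete learning in hidden Markov models. There is a reason for assumptions of this kind. Redundant states can form a delay line whose output appears only after time $T$, and no number of short sequences can detect it.

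Length extrapolation has been studied for other learning methods. For linear recurrent networks with observed inputs, Cohen-Karlik et al. [5], [6] proved that a zero-loss limit of gradient flow extrapolates. The theorem in [6] requires symmetric, balanced systems and a training length above twice the true dimension. Within that class, every exact fit extrapolates. Without such restrictions, exact fits can behave arbitrarily after the training length [7]. Guarantees of a different type are known for online prediction by spectral filtering [8]. To our knowledge, the corresponding question has not been asked for the posterior distribution of LDS.

This paper asks whether the Bayes method extrapolates from sequences that are too short to identify the model. We use the learning model of [3] with no symmetry or stability constraint, and we allow the true system to have hidden states. The answer is positive, and the required length does not grow with the learning model. The Bayes and the Gibbs errors, which are both of order $1/n$ in the ordinary setting [9], turn out to have different orders.

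Section 2 defines the errors, and Sect. 3 states the theorems. They are proved in Sect. 4. Discussions and conclusions follow in Sects. 5 and 6.

## 2. Bayesian Learning with Different Training and Test Lengths

Let $P_L^*(X)$ and $P_L(X|\omega)$ be the true and the learning densities of a sequence $X=(x_1,\dots,x_L)$. The training data $X^n=(X_1,\dots,X_n)$ are independent sequences from $P_T^*$. For a prior $\varphi$, the posterior distribution is

$$\Pi(d\omega)\propto e^{\ell(\omega)}\varphi(\omega)d\omega,\qquad \ell(\omega)=\sum_{i=1}^n\ln\frac{P_T(X_i|\omega)}{P_T^*(X_i)}. \tag{1}$$

We write $\Pi[f]$ for a posterior mean and put $\mathbb E f=E_{X^n}\Pi[f]$.

For a test length $L\ge T$, let $H_L(\omega)=\mathrm{KL}(P_L^*\,\|\,P_L(\cdot|\omega))$. The Bayes and the Gibbs generalization errors are

$$G_L(n)=E_{X^n}\mathrm{KL}\big(P_L^*\,\big\|\,\Pi[P_L(\cdot|\omega)]\big),\qquad \tilde G_L(n)=\mathbb E H_L . \tag{2}$$

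The first evaluates the predictive distribution, and the second evaluates a single parameter drawn from the posterior. Both are nondecreasing in $L$, and $G_L\le\tilde G_L$ by convexity. The error considered in [3] is $G_T$.

## 3. Analysis of the Extrapolation Error

This section formulates the models and then gives the orders of the two errors.

### 3.1 Formulation of Linear Dynamical Systems

The learning model is

$$z_{t+1}=Az_t+Dw_t,\qquad x_t=Cz_t+v_t, \tag{3}$$

where $z_t\in\mathbf R^q$ and $x_t\in\mathbf R^p$. The noises $w_t\in\mathbf R^m$ and $v_t\in\mathbf R^p$ are independent and standard normal. The parameter is $\omega=(A,C,D,z_1)$. The model of [3] has $m=q$; smaller $m$ appears only in Theorem 3(b).

The true model has the same form, with state and noise dimension $r$, where $0\le r\le m\le q$. We assume that $(C^*,A^*)$ is observable and that $D^*$ is invertible. The *observability index* $\nu$ is the least integer such that the rows of $C^*,C^*A^*,\dots,C^*A^{*\,\nu-1}$ span $\mathbf R^r$. It satisfies $\nu\le r$, and $\nu=\lceil r/p\rceil$ for generic systems. The white noise of [3] is the case $r=\nu=0$.

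Let $\omega_0$ be the true parameter padded with zeros. We assume that $\varphi$ has compact support, that $\varphi(\omega_0)>0$, and that $\varphi^{1/3}$ is Lipschitz. An example is $(c-|\omega|^2)_+^3$ times any smooth positive function, with $c>|\omega_0|^2$.

### 3.2 The Main Results

In all statements $n\to\infty$, and everything else is fixed. The first theorem holds for any number of redundant states.

**Theorem 1:** Let $m=q$ and $T\ge\nu+p+2$. For every $q\ge r$ and every $L\ge T$,

$$G_L(n)\le\tilde G_L(n)=O(n^{-1/2}). \tag{4}$$

For large models, the length can be reduced and the exact orders are obtained.

**Theorem 2:** Let $T\ge\nu+3$ and $m=q\ge100p^2(r+1)T^2$. For every $L>T$,

$$G_L(n)=\Theta(n^{-1}),\qquad \tilde G_L(n)=\Theta(n^{-1/2}). \tag{5}$$

The last theorem shows that the length $\nu+3$ cannot be lowered in general, and that the redundant noises are necessary.

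**Theorem 3:** It holds that $\liminf_{n\to\infty}G_{T+1}(n)>0$ in each of the following cases:

(a) $T=\nu+2$, $m=q\ge100p^2(r+1)T^2$, $p\ge4$ and $r=p\nu$;

(b) $T\ge\nu+2$ and $q\ge100p^2(m+1)T^2$.

For the white noise and a large learning model of [3], sequences of length three therefore give Bayes error of order $1/n$ at every longer length. Sequences of length two fail when $p\ge4$. The lower bounds on $q$ have not been optimized.

## 4. Proofs of the Results

Section 4.1 reduces the errors to volume estimates, and Sects. 4.2–4.4 prove the three theorems. Throughout, $L\ge T\ge\nu+2$, and

$$k=q-r,\qquad l=m-r,\qquad \epsilon=n^{-1/4}.$$

The Euclidean and the operator norms are $|\cdot|$ and $\|\cdot\|$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the models, the prior, the lengths and fixed exponents. A subscript $i$ on $C$, $E$, $U$ or $Y$ denotes the $i$th row.

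### 4.1 Basic Lemmas

The sequence is Gaussian with means $CA^{t-1}z_1$. Its covariance matrix is at least $I$, and is determined by $\mathrm{Cov}(x_1,x_t)=\delta_{1t}I$ and

$$\mathrm{Cov}(x_{s+1},x_{t+1})-\mathrm{Cov}(x_s,x_t)=CA^{s-1}D(CA^{t-1}D)^\top. \tag{6}$$

We rewrite these moments using the classical selection of rows in [10]. Scan $C_1^*,\dots,C_p^*,C_1^*A^*,\dots$, and keep each row that is independent of its predecessors. The kept rows are $C_i^*A^{*j}$ with $0\le j<\nu_i$, where $\sum_i\nu_i=r$ and $\max_i\nu_i=\nu$. There are relations $C_i^*A^{*\nu_i}=\sum\gamma_{ii'j}C_{i'}^*A^{*j}$, summed over the kept predecessors.

For any $\omega$, let $S$ be the $r\times q$ matrix with rows $C_iA^j$, $j<\nu_i$, and define

$$E_i=C_iA^{\nu_i}-\sum\gamma_{ii'j}C_{i'}A^j,\qquad Q=SD(SD)^\top,\qquad \mu=Sz_1 .$$

The true values are $E^*=0$, $Q^*\succ0$ and $\mu^*$.

Put $N_i=L-1-\nu_i$. The rows of $S$ and the rows $E_iA^j$ arise from the rows $C_iA^j$ by a constant unitriangular transformation. By Eq. (6), the deviation of the mean and the covariance from their true values is therefore a fixed injective linear function of the list

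$$\Delta_L=\left(\begin{array}{l}Q-Q^*,\quad \mu-\mu^*,\quad E_iA^jz_1\ \ (j\le N_i),\\ E_iA^jD(SD)^\top\ \ (j<N_i),\\ E_iA^jD(E_{i'}A^{j'}D)^\top\ \ (j<N_i,\ j'<N_{i'})\end{array}\right). \tag{7}$$

Gaussian distributions form a regular exponential family. Hence, on bounded parameter sets,

$$H_L\asymp|\Delta_L|^2,\qquad \ell=-nH_T+\sqrt n\,\Xi\cdot\eta(\Delta_T). \tag{8}$$

Here $H_T$ and the natural parameter $\eta$ are smooth in $\Delta_T$, and $\eta(0)=0$. The vector $\Xi$ is the centered sum of the sufficient statistics divided by $\sqrt n$. Each of its moments is bounded in $n$.

**Lemma 1:** It holds that

$$G_L\lesssim E_{X^n}\big|\Pi[\Delta_L]\big|^2+\mathbb E|\Delta_L|^4, \tag{9}$$

$$\tilde G_{T+1}\lesssim G_{T+1}^{1/2}+\tilde G_T. \tag{10}$$

**Proof:** Let $\varrho=P_L(X|\omega)/P_L^*(X)$. For $|\Delta_L|\le c_0\le1$, Taylor's theorem gives

$$\varrho=1+s(X)\cdot\Delta_L+O(e(X)|\Delta_L|^2),\qquad |s|\lesssim e,\qquad \varrho\ge1/e,$$

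where $e(X)=(1+|X|^4)\exp\{c_1c_0(1+|X|^2)\}$ and $c_1$ is independent of $c_0$. Fix $c_0$ so small that $e(X)^3$ is integrable under $P_L^*$.

Suppose first that $\Pi$ is supported in $\{|\Delta_L|\le c_0\}$, and put $\bar\varrho=\Pi[\varrho]$. The divergence in Eq. (2) is

$$\int(\bar\varrho-1-\ln\bar\varrho)\,dP_L^*\le\int\frac{(\bar\varrho-1)^2}{\bar\varrho}\,dP_L^*\lesssim\big|\Pi[\Delta_L]\big|^2+\Pi[|\Delta_L|^4].$$

In general, the mass $w$ outside this set is $O(\Pi[|\Delta_L|^4])$. Conditioning on the set changes $\Pi[\Delta_L]$ by $O(w)$. By convexity, the divergence is at most $1-w$ times the conditioned divergence, plus $O(w)$. This proves Eq. (9).

Next let $y_{it}=(x_{t+\nu_i})_i-\sum\gamma_{ii'j}(x_{t+j})_{i'}$. This is $E_iz_t$ plus a centered noise that is independent of $z_t$ and whose law does not depend on $t$. Thus the statistic $f=\sum_i(y_{i,T+1-\nu_i}^2-y_{i1}^2)$ of the first $T+1$ observations has mean

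$$\bar f(\omega)=\sum_i\Big\{(E_iA^{T-\nu_i}z_1)^2+\sum_{j<T-\nu_i}|E_iA^jD|^2-(E_iz_1)^2\Big\}.$$

Its true mean is zero. Each entry of $\Delta_{T+1}$ that is not in $\Delta_T$ either equals $E_iA^{T-\nu_i}z_1$ or has a factor $E_iA^{T-1-\nu_i}D$. Therefore $|\Delta_{T+1}|^2\le c_2\bar f+c_3|\Delta_T|^2$.

For the predictive density $\bar P$ of length $T+1$, the Cauchy–Schwarz inequality gives

$$\Pi[\bar f]\le\big\|f\,(\bar P^{1/2}+P_{T+1}^{*\,1/2})\big\|_2\,\big\|\bar P^{1/2}-P_{T+1}^{*\,1/2}\big\|_2\lesssim\mathrm{KL}(P_{T+1}^*\|\bar P)^{1/2}.$$

Taking the expectation proves Eq. (10). **(End of Proof)**

By Eq. (8) and Lemma 1, it remains to estimate posterior moments of the bounded functions $\Delta_L$. Outside an event of probability $O(n^{-2})$ we have $|\Xi|\le n^{1/4}$. Then Eq. (8) shows that $\{|\Delta_T|\ge c\}$ has exponentially small posterior mass for each $c>0$.

We may thus multiply $\varphi$ by $\chi(\Delta_T)^3$, where $\chi$ is a smooth cutoff equal to one near zero. The quantities $\mathbb E|\Delta_L|^j$ and $E_{X^n}|\Pi[\Delta_L]|^2$ change by $O(n^{-2})$, which is negligible in all three theorems. We choose $\chi$ so that $Q\succeq Q^*/2$ on the support.

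Write the true model in the basis in which its matrix $S$ is the identity. By the definitions, there are constant zero-one matrices $K$ and $J$ such that

$$SA=A^*S+KE,\qquad C=C^*S+JE. \tag{11}$$

The matrix $K$ adds $E_i$ to the row indexed by $(i,\nu_i-1)$, and $J$ adds $E_i$ to row $i$ when $\nu_i=0$. Consider the normal form

$$A=\begin{pmatrix}A^*+KU&KY\\ B&F\end{pmatrix},\quad C=(C^*+JU,\ JY),\quad D=\begin{pmatrix}Q^{1/2}&0\\0&\Gamma\end{pmatrix},\quad z_1=\begin{pmatrix}\mu\\ \zeta\end{pmatrix}, \tag{12}$$

where $Y\in\mathbf R^{p\times k}$, $F\in\mathbf R^{k\times k}$ and $\Gamma\in\mathbf R^{k\times l}$. Computing $C_iA^j$ successively shows that this system has $S=(I,0)$ and $E=(U,Y)$. Its coordinates are

$$\xi=(\kappa,Y,F,\Gamma,u),\qquad \kappa=(Q-Q^*,\mu-\mu^*,U),\qquad u=(B,\zeta).$$

**Lemma 2:** The posterior law of the densities $P_L$ is unchanged when the model is replaced by Eq. (12) with a suitable prior $\psi(\xi)$. This prior has compact support, $\psi(0)>0$, and $\psi^{1/3}$ is Lipschitz.

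**Proof:** Let the rows of $S'$ be an orthonormal basis of the orthogonal complement of the column space of $DD^\top S^\top$. Let the columns of $\Omega'$ be such a basis for the complement of the column space of $D^\top S^\top$. Locally, we choose these bases as smooth functions of the two column spaces.

Since $Q\succ0$, the matrix $g=\binom{S}{S'}$ is invertible, and $\Omega=(D^\top S^\top Q^{-1/2},\Omega')$ is orthogonal. The system $(gAg^{-1},Cg^{-1},gD\Omega,gz_1)$ has the same densities as $\omega$. By Eq. (11) and the choice of the bases, it has the form (12). This defines a local smooth map $\Phi:\omega\mapsto\xi$ with $\Phi(\omega_0)=0$.

Fix the matrices $g$ and $\Omega$ of one point, and apply the inverse transformation to Eq. (12) with variable $\xi$. Along the resulting family, $S$, $D^\top S^\top Q^{-1/2}$ and both column spaces are constant. The family is thus a right inverse of $\Phi$ through that point, and $\Phi$ is a submersion.

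Cover the support by finitely many charts in which $\Phi$ is a coordinate projection. Take a subordinate smooth partition of unity of the form $\sum_a\chi_a^3=1$. The sum of the image measures has the density

$$\psi(\xi)=\sum_a\int\phi_a(\xi,\xi')^3d\xi',$$

where the $\phi_a\ge0$ are Lipschitz with compact support. Minkowski's inequality shows that $\psi^{1/3}$ is Lipschitz, and $\varphi(\omega_0)>0$ gives $\psi(0)>0$. **(End of Proof)**

Let $O_L$ be the matrix with rows $Y_iF^j$, $0\le j<N_i$. Let $M_L$ be the matrix of the linear map

$$u\mapsto\Big(Y_iF^jB\ \ (0\le j<N_i-1),\quad Y_i\zeta,\quad Y_iF^j(F\zeta+B\mu^*)\ \ (0\le j<N_i)\Big). \tag{13}$$

Both matrices depend only on $(Y,F)$ and are linear in $Y$. Put $\alpha_L=(\kappa,M_Lu)$ and $\beta_L=O_L\Gamma$.

**Lemma 3:** There is a constant linear map $\Lambda_L$ such that, for bounded $\xi$ with $Q\succeq Q^*/2$,

$$|\Delta_L|\asymp|\alpha_L|+|\beta_L|^2, \tag{14}$$

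$$\Delta_L=\Lambda_L(\alpha_L,\beta_L\beta_L^\top)+O\big((|\alpha_L|+|Y|)\,|\alpha_L|\big). \tag{15}$$

**Proof:** Write $E_iA^j=(a_{ij},b_{ij})$ according to the blocks of Eq. (12). Then $a_{i0}=U_i$, $b_{i0}=Y_i$ and

$$a_{i,j+1}=a_{ij}(A^*+KU)+b_{ij}B,\qquad b_{i,j+1}=a_{ij}KY+b_{ij}F.$$

It follows that

$$b_{ij}=Y_iF^j+O\Big(|Y|\sum_{s<j}|a_{is}|\Big),\qquad a_{i,j+1}=a_{ij}A^*+Y_iF^jB+O\Big((|U|+|Y|)\sum_{s\le j}|a_{is}|\Big). \tag{16}$$

Let $\bar a=|Q-Q^*|+|\mu-\mu^*|+\sum_i\sum_{j<N_i}|a_{ij}|$. Induction on $j$ in Eq. (16) gives

$$\bar a\asymp|\kappa|+\sum_i\sum_{j<N_i-1}|Y_iF^jB|.$$

For $j<N_i$ and $j'<N_{i'}$, the entries of Eq. (7) satisfy the following, where $\doteq$ allows an error $O((\bar a+|Y|)\bar a)$:

$$\begin{aligned}E_iA^jD(SD)^\top&=a_{ij}Q\doteq a_{ij}Q^*,\\ E_iz_1&\doteq U_i\mu^*+Y_i\zeta,\\ E_iA^{j+1}z_1&\doteq a_{ij}A^*\mu^*+Y_iF^j(F\zeta+B\mu^*),\\ E_iA^jD(E_{i'}A^{j'}D)^\top&\doteq Y_iF^j\Gamma\,(Y_{i'}F^{j'}\Gamma)^\top.\end{aligned}$$

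Together with Eq. (16), these give Eq. (15).

Since $Q^{-1}$ is bounded, the first line gives $\bar a\lesssim|\Delta_L|$. The other lines agree up to $O(\bar a)$ with the remaining entries of $\alpha_L$ and with $\beta_L\beta_L^\top$. As $|\beta_L\beta_L^\top|\asymp|\beta_L|^2$, Eq. (14) follows. **(End of Proof)**

Define

$$h=\max\{|\kappa|,\ |M_Tu|,\ |\beta_T|^2\}.$$

On the support of $\psi$ we have $h\asymp|\Delta_T|$. After a further cutoff, we may assume $h\le1$ there. Fix $R\ge1$ such that the support lies in the box $\{|\kappa|,\|Y\|,\|F\|,|\Gamma|,|u|\le R\}$. Let $\mathcal V(\delta)$ be the volume of the part of this box where $h\le\delta^2$, and let $\langle\cdot\rangle_\delta$ be the uniform average over that part.

For any matrix $M$, the singular value decomposition shows that $\{|u|\le R,\ |Mu|\le\delta\}$ has volume comparable to $\det(I+\delta^{-2}MM^\top)^{-1/2}$. Hence the density of $(Y,F)$ under $\langle\cdot\rangle_\delta$ is comparable to the normalization of

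$$\pi_\delta(Y,F)=\det(I+\delta^{-2}O_TO_T^\top)^{-l/2}\,\det(I+\delta^{-4}M_TM_T^\top)^{-1/2}. \tag{17}$$

The next lemma transfers estimates from these averages to the posterior.

**Lemma 4:** Let $\rho=1+|\Xi|+h/\epsilon^2$.

(i) Every moment $\mathbb E\rho^j$ is bounded in $n$. In particular, $\tilde G_T=O(1/n)$.

(ii) Let $f(\xi)\ge0$ and $s\in\mathbf R$ satisfy $\langle f\rangle_\delta\lesssim\delta^s$ for $0<\delta\le1$. Then $\mathbb Ef^c\lesssim\mathbb E(f/\psi)^c\lesssim\epsilon^{sc}$ for each $0<c<1$.

**Proof:** For $0<c_0<1$, multiply $B$ by $c_0^2$ and all other coordinates of $\xi$ by $c_0$. This maps the box into itself and multiplies $h$ by at most $c_0$. For small $c_0$, the prior is bounded below on the image. Consequently there is $a>0$ such that

$$\int_{h\le\delta^2}\psi\,d\xi\asymp\mathcal V(\delta),\qquad \mathcal V(\theta\delta)\lesssim\theta^{2a}\mathcal V(\delta)\quad(\delta>0,\ \theta\ge1). \tag{18}$$

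Put $\hat h=h/\epsilon^2$. By Eq. (8), $\ell$ is bounded below where $\hat h\le1/(1+|\Xi|)$. Thus

$$Z:=\int e^\ell\psi\,d\xi\gtrsim(1+|\Xi|)^{-a}\mathcal V(\epsilon).$$

Also, $\ell\le-c_1\hat h^2$ where $\hat h\ge c_2|\Xi|$, and Eq. (18) gives $\int\hat h^je^{-c_1\hat h^2}\psi\,d\xi\lesssim\mathcal V(\epsilon)$. Hence $\Pi[\hat h^j]\lesssim(1+|\Xi|)^{j+a}$, which proves (i).

For (ii), take $a'>a+|s|$. The bound on $Z$ and the identity $E_{X^n}e^\ell=1$ give

$$\mathbb E\big[(f/\psi)\rho^{-a-a'}\big]\lesssim\frac1{\mathcal V(\epsilon)}\int_{\psi>0}f\,(1+\hat h)^{-a'}d\xi\lesssim\epsilon^s\sum_{j\ge0}4^{j(a-a')}2^{j|s|}\lesssim\epsilon^s.$$

In the middle step, the integral is split at the levels $h=\delta^2$ with $\delta=\min\{1,2^j\epsilon\}$. Hölder's inequality and (i) remove the power of $\rho$. Finally, $f\lesssim f/\psi$ because $\psi$ is bounded. **(End of Proof)**

The last lemma is used when $k\ge p(T+1)$. Let $\sigma_1\ge\dots\ge\sigma_p$ be the singular values of $Y$. Under the Lebesgue measure, their density is proportional to

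$$\prod_i\sigma_i^{k-p}\prod_{i<i'}(\sigma_i^2-\sigma_{i'}^2); \tag{19}$$

see [11]. The matrix $V=(YY^\top)^{-1/2}Y$ has orthonormal rows. Let $\tau\le1$ be the least singular value of the matrix obtained by stacking $V,VF,\dots,VF^T$, where $F^T$ is the $T$th power. Put $\sigma=\sigma_p\tau$. Let $W$ be the operator norm of $M_{T+1}$ restricted to $\ker M_T$.

**Lemma 5:** (i) If $b\ge0$ and $k\ge Tb+p(T+1)$, then $\int_{\|F\|\le R}\tau^{-b}dF$ is finite and independent of $Y$.

(ii) Almost everywhere, $O_T$, $M_T$ and $M_{T+1}$ have full row rank and least singular value $\gtrsim\sigma$. Moreover, $W\gtrsim\sigma$.

(iii) If $\langle W^{-1/2}\rangle_\delta\lesssim\delta^{-s/2}$ for $0<\delta\le1$, then $\mathbb E|\Delta_{T+1}|^2\gtrsim\epsilon^{2s}$.

**Proof:** (i) Independence of $Y$ follows from rotation invariance. For bounded $F$, $\tau$ is at least a constant times the volume spanned by the stacked rows. It suffices to bound the negative moment of this volume for a standard Gaussian $F$. We use the orthogonalization familiar from random matrix models [12].

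Let $g_1,\dots,g_p$ be the rows of $V$. For $j=1,\dots,pT$, write the component of $g_jF$ orthogonal to $g_1,\dots,g_{j+p-1}$ as $\chi_jg_{j+p}$, with $\chi_j>0$ and $|g_{j+p}|=1$. Given $g_1F,\dots,g_{j-1}F$, the vectors $g_1,\dots,g_{j+p-1}$ are determined and $g_jF$ is standard normal. Thus the $\chi_j$ are independent chi variables with $k-j-p+1>Tb$ degrees of freedom.

In the basis $(g_j)$, the stacked matrix is triangular. Its diagonal satisfies $d_1=\dots=d_p=1$ and $d_{j+p}=d_j\chi_j$. The volume is therefore a product of the $\chi_j$ with exponents at most $T$, and its moment of order $-b$ is finite.

(ii) The stack $\mathcal K$ of $Y,YF,\dots,YF^T$ has least singular value at least $\sigma$, and $O_T$ consists of some of its rows. By Eq. (13), each of $M_T$ and $M_{T+1}$ is the map $u\mapsto(\mathcal KB,\mathcal K\zeta)$ followed by a constant surjective map. The rows of $M_T$ are a proper subset of those of $M_{T+1}$, so $W\gtrsim\sigma$.

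(iii) Given $(Y,F)$, the vector $u$ is uniform on a convex body containing the unit ball of $\ker M_T$. The component of $M_{T+1}u$ in a suitable direction takes the values $\pm W$ on this body. Comparing the body with a cone over any slice shows that this component has density $O(1/W)$. Hence

$$\langle|M_{T+1}u|^{-1/2}\rangle_\delta\lesssim\langle W^{-1/2}\rangle_\delta .$$

Lemma 4 gives $\mathbb E|M_{T+1}u|^{-1/4}\lesssim\epsilon^{-s/4}$. Jensen's inequality and Eq. (14) finish the proof. **(End of Proof)**

### 4.2 Proof of Theorem 1

We first bound the error at every length by one singular value of $O_T$. We then estimate the tail of that singular value by rescaling $Y$.

Put $N=T-1-\nu\ge p+1$. Let $s$ be the $N$th largest singular value of $O_T$, with $s=0$ if $k<N$. For each $i$, the rows $Y_iF^j$ with $j<N$ belong to $O_T$. So there is a polynomial $f$ of degree less than $N$, with unit coefficient vector, such that $|Y_if(F)|\le s$.

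One of the $N$ circles $|\lambda|=R+1,\dots,R+N$ is at distance at least $1/2$ from all roots $\lambda_a$ of $f$. On that circle, $|\lambda-\lambda_a|\gtrsim1+|\lambda_a|$. The leading coefficient $f_0$ satisfies $|f_0|\prod_a(1+|\lambda_a|)\ge1$, so $|f(\lambda)|\gtrsim1$ there.

Write $f(\lambda)-f(x)=(\lambda-x)g(\lambda,x)$, where $g$ has degree at most $N-2$ in $x$. Then

$$Y_i(\lambda I-F)^{-1}=\frac{Y_ig(\lambda,F)+Y_if(F)(\lambda I-F)^{-1}}{f(\lambda)}.$$

Multiply by $\lambda^j$ and integrate over the circle. For $j\le L$, Cauchy's formula gives

$$Y_iF^j=\sum_{j'\le N-2}c_{j'}Y_iF^{j'}+O(s),\qquad |c_{j'}|\lesssim1 .$$

Multiplying by $B$, by $F\zeta+B\mu^*$ and by $\Gamma$ shows that $|\alpha_L|\lesssim h+s$ and $|\beta_L|\lesssim\sqrt h+s$. Since $s$ is bounded, Eq. (14) yields

$$|\Delta_L|\lesssim h+s. \tag{20}$$

If $k<N$, the theorem now follows from Lemma 4(i). Assume $k\ge N$, and recall that $l=k$.

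Let $\delta\le1\le\theta$, and suppose $s\ge\theta\delta$. Replacing $Y$ by $Y/\theta$ divides all singular values of $O_T$ and $M_T$ by $\theta$. At least $N$ singular values of $O_T$ are at least $\theta\delta$, and $\|M_T\|\ge\|Y\|\gtrsim s\ge\theta\delta^2$. Thus Eq. (17) gives

$$\pi_\delta(Y,F)\lesssim\theta^{-kN-1}\pi_\delta(Y/\theta,F).$$

The change of variables has Jacobian $\theta^{pk}$, and $k(N-p)\ge2$. Therefore

$$\langle\mathbf 1\{s\ge\theta\delta\}\rangle_\delta\lesssim\theta^{-k(N-p)-1}\le\theta^{-3}.$$

It follows that $\langle s^{5/2}\rangle_\delta\lesssim\delta^{5/2}$, and Lemma 4(ii) gives $\mathbb Es^2\lesssim\epsilon^2$. By Eq. (20), $\tilde G_L\lesssim\epsilon^2=n^{-1/2}$. **(End of Proof)**

### 4.3 Proof of Theorem 2

We first show that $Y$ has exact size $\epsilon$ under the posterior, which determines the Gibbs error. We then construct a reflection that nearly preserves the posterior and reverses the leading extrapolation error.

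Let $d\le p(r+1)T$ be the number of rows of $M_T$, and put $b=33$ and $a=b+p^2+1$. The assumption on $q$ gives

$$k\ge T(a+b+d)+p(T+1). \tag{21}$$

Let $\delta\le1$ and write $Y=\delta\hat Y$. The singular values of $\hat Y$ are $\hat\sigma_i=\sigma_i/\delta$. Put

$$s_+=\max\{1,\hat\sigma_1\},\qquad s_-=\min\{1,\hat\sigma_p\},\qquad g=\prod_i(1+\hat\sigma_i^2).$$

For $\|\hat Y\|\le1$, Eq. (17) gives $\pi_\delta\gtrsim\delta^d$. Hence $\int\pi_\delta\,d\hat YdF\gtrsim\delta^d$.

For the upper bound, note that $O_T$ contains both $Y$ and $YF$, because $T\ge\nu+3$. Thus

$$\det(I+\delta^{-2}O_TO_T^\top)\ge g\,\det\big(I+\hat YF(I+\hat Y^\top\hat Y)^{-1}F^\top\hat Y^\top\big).$$

We have $(I+\hat Y^\top\hat Y)^{-1}\succeq I-V^\top V$. The matrix $VF(I-V^\top V)F^\top V^\top$ is a Schur complement in the Gram matrix of the rows of $V$ and $VF$, so it is at least $\tau^2I$. The last determinant is therefore at least

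$$\det(I+\tau^2\hat Y\hat Y^\top)\ge\max\{1,\tau^2s_+^2\}.$$

Since $a\le k=l$, this and Lemma 5(ii) give

$$\pi_\delta\lesssim\delta^d\,g^{-k/2}(\tau s_+)^{-a}(\tau s_-)^{-d}.$$

The density (19) for $\hat Y$, multiplied by $g^{-k/2}$, is at most $s_-^{k-p}s_+^{p(p-1)}$. Consequently,

$$\Big\langle\Big(\frac{s_+}{\tau s_-}\Big)^b\Big\rangle_\delta\lesssim\int_{\|F\|\le R}\tau^{-a-b-d}dF\int s_-^{k-p-b-d}\,s_+^{-p-1}\,d\hat\sigma_1\cdots d\hat\sigma_p .$$

Both integrals are finite, by Eq. (21) and Lemma 5(i). We obtain

$$\langle|Y|^{33}\rangle_\delta\lesssim\delta^{33},\qquad \langle\sigma^{-33}\rangle_\delta\lesssim\delta^{-33}. \tag{22}$$

Put $\bar\rho=\rho+|Y|/\epsilon+\epsilon/\sigma$. Applying Lemma 4 to Eq. (22) and to $f=1$, we get

$$\mathbb E\bar\rho^{\,32}=O(1),\qquad \mathbb E\psi^{-8/9}=O(1). \tag{23}$$

By Eq. (14), $|\Delta_L|\lesssim h+|Y|\lesssim\epsilon\bar\rho$. Hence $\tilde G_L\lesssim\epsilon^2$ and $\mathbb E|\Delta_L|^4\lesssim\epsilon^4$.

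Equation (22) and Lemma 5(ii) give $\langle W^{-1/2}\rangle_\delta\lesssim\delta^{-1/2}$. So $\tilde G_L\ge\tilde G_{T+1}\gtrsim\epsilon^2$ for large $n$, by Lemma 5(iii). Since $\tilde G_T=O(\epsilon^4)$, Eq. (10) then gives $G_L\ge G_{T+1}\gtrsim\epsilon^4$.

In view of Eq. (9), it only remains to prove

$$E_{X^n}\big|\Pi[\Delta_L]\big|^2\lesssim\epsilon^4. \tag{24}$$

Decompose $u=u_0+u_1$ orthogonally, with $u_0\in\ker M_T$. By Lemma 5(ii), $|u_1|\lesssim h/\sigma\le\epsilon\bar\rho^2$. Define

$$\iota(\kappa,Y,F,\Gamma,u_0+u_1)=(\kappa,-Y,F,\Gamma,u_0-u_1).$$

The kernel of $M_T$ is the same for $Y$ and $-Y$. Thus $\iota$ is a volume-preserving involution, and $|\iota\xi-\xi|\lesssim\epsilon\bar\rho^2$.

The function $f=M_Lu_0$ satisfies $f\circ\iota=-f$ and $|f|\lesssim\epsilon\bar\rho$. By Eq. (15), $\Delta_L$ equals a constant linear function of $f$ up to an error

$$O(h+|Y|^2+|Y||u_1|)=O(\epsilon^2\bar\rho^3). \tag{25}$$

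On the other hand, $\iota$ preserves $\alpha_T$, $\beta_T\beta_T^\top$ and $h$. So Eq. (15) gives $|\Delta_T\circ\iota-\Delta_T|\lesssim(h+|Y|)h$. The gradient of $H_T$ with respect to $\Delta_T$ vanishes at zero, and Eq. (8) gives

$$|\ell\circ\iota-\ell|\lesssim(nh+\sqrt n\,|\Xi|)(h+|Y|)h\lesssim\epsilon\bar\rho^3 .$$

Let $\varpi=e^\ell\psi/Z$ be the posterior density. We use the Lipschitz property of $\psi^{1/3}$ and the inequality $(1-xy)_+\le(1-x)_++(1-y)_+$ for $x,y\ge0$. Where $\psi>0$, they give

$$\Big(1-\frac{\varpi\circ\iota}{\varpi}\Big)_+\lesssim\psi^{-1/3}|\iota\xi-\xi|+|\ell\circ\iota-\ell|\lesssim\epsilon\,\bar\rho^3\psi^{-1/3}.$$

Because $f$ is odd under $\iota$,

$$|\Pi[f]|=\frac12\Big|\int f\,(\varpi-\varpi\circ\iota)\,d\xi\Big|\le\int|f|\,(\varpi-\varpi\circ\iota)_+\,d\xi\lesssim\epsilon^2\,\Pi[\bar\rho^4\psi^{-1/3}].$$

Combining this with Eq. (25), and applying the inequalities of Jensen and Hölder, we find

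$$E_{X^n}\big|\Pi[\Delta_L]\big|^2\lesssim\epsilon^4\,\mathbb E[\bar\rho^8\psi^{-2/3}]\le\epsilon^4(\mathbb E\bar\rho^{\,32})^{1/4}(\mathbb E\psi^{-8/9})^{3/4}.$$

Equation (23) now gives Eq. (24). **(End of Proof)**

### 4.4 Proof of Theorem 3

It suffices to show $\langle W^{-1/2}\rangle_\delta\lesssim1$ for $0<\delta\le1$. Lemma 5(iii) then bounds $\tilde G_{T+1}$ away from zero, and Eq. (10) does the same for $G_{T+1}$.

(a) Since $r=p\nu$, all $\nu_i$ equal $\nu$. Put $\zeta'=F\zeta+B\mu^*$. Then

$$O_T=Y,\qquad M_Tu=(Y\zeta,Y\zeta'),\qquad M_{T+1}u=(YB,Y\zeta,Y\zeta',YF\zeta').$$

Each of these maps is the corresponding map for $V$, followed by multiplication of every column by $(YY^\top)^{1/2}$. By Lemma 5(ii), the singular values of the maps for $V$ are $\gtrsim\tau$, and they are bounded. It follows that $W\gtrsim\sigma_1\tau$ and

$$g(Y)\lesssim\pi_\delta(Y,F)\lesssim\tau^{-2p}g(Y),\qquad g(Y)=\prod_i\Big(1+\frac{\sigma_i^2}{\delta^2}\Big)^{-k/2}\Big(1+\frac{\sigma_i^2}{\delta^4}\Big)^{-1}.$$

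Lemma 5(i) applies with $b=2p+1/2$. We therefore need only bound the mean of $\sigma_1^{-1/2}$ under the density proportional to $g$.

By Eq. (19), the conditional density of $\sigma_1\in[\sigma_2,R]$, given the other singular values, is proportional to

$$\sigma_1^{p-4}\,(\sigma_1^{-2}+\delta^{-2})^{-k/2}\,(\sigma_1^{-2}+\delta^{-4})^{-1}\prod_{i\ge2}\Big(1-\frac{\sigma_i^2}{\sigma_1^2}\Big).$$

For $p\ge4$, every factor is nondecreasing. Thus $\sigma_1$ stochastically dominates the uniform distribution on $[0,R]$, and the required mean is at most $2/\sqrt R$.

(b) Let $d_1\le pT$ and $d\le p(r+1)T$ be the numbers of rows of $O_T$ and $M_T$. Equation (17) and Lemma 5(ii) give

$$\delta^{ld_1+2d}\lesssim\pi_\delta\lesssim\delta^{ld_1+2d}\,\sigma^{-ld_1-d}.$$

Hence $\langle W^{-1/2}\rangle_\delta\lesssim\int(\sigma_p\tau)^{-b}dYdF$, where the integral is over $\|Y\|,\|F\|\le R$ and

$$b=ld_1+d+1/2\le p(m+1)T+1.$$

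The assumption on $q$ gives $k\ge Tb+p(T+1)$. The integral is then finite by Lemma 5(i) and Eq. (19). **(End of Proof)**

## 5. Discussions

First, we compare the lengths involved. The length suggested in [3] is $T>\dim\omega=2q^2+pq+q$. Identification does require a length that grows with $q$. To see this, set $\kappa$, $B$ and $\Gamma$ to zero in Eq. (12), and let $Y$ have one nonzero row $Y_i$, with $\nu_i=\nu$. Let $F$ be a multiple of a shift matrix, so that $Y_iF^j\zeta\ne0$ only for $j=k-1$. By Eq. (14), $H_T=0$ for $T<k+\nu$, whereas $H_{k+\nu}>0$.

Such parameters exist arbitrarily close to $\omega_0$. Thus Theorems 1 and 2 are not consequences of identifiability, in contrast to the result of [6]. In the minimal model $q=r$, Eq. (14) shows that length $\nu+2$ identifies the system. According to Theorem 2, a very large model needs only one more time step.

Second, a rough count of volumes explains the proofs. Because of the quartic structure found in [3], the outputs driven by redundant noises must be $O(n^{-1/4})$. Shrinking one row of $Y$ to this size costs a prior volume of about $n^{-k/4}$. Keeping the row large, and hiding it from $l$ noises for $N$ time steps, costs about $n^{-lN/4}$.

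When $l=k$ and $N\ge2$, shrinking is cheaper, and it suppresses the redundant states at all later times too. When $l$ is much smaller than $k$, hiding is cheaper, as in Theorem 3(b). When $l=k$ and $N=1$, the two costs tie. The outcome is then decided by the product $Y\Gamma$, a singularity of the type met in reduced rank regression [13], together with the constraints on the mean. Reducing the number of parameters through a low-dimensional process noise can therefore destroy extrapolation.

Third, we consider the gap between the two errors. In Theorem 2, a posterior sample predicts the unseen moments with an error of size $n^{-1/4}$. The reflection $\iota$ pairs it with an almost equally probable sample whose error has the opposite sign. Averaging over the posterior thus squares the generalization error, and Eq. (10) shows that no larger gain is possible at length $T+1$. Running the Kalman filter with one sampled parameter forfeits this gain. The loss cannot be seen from the rates at the training length, where both errors are $O(1/n)$.

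Last, we state the limits of the results. The constants depend on $q$ and $L$, so nothing is claimed for a test length that grows with $n$. The true process noise has been assumed nonsingular. Below the bound on $q$ in Theorem 2, we have not determined the exact orders, nor treated the lengths $\nu+3\le T<\nu+p+2$. This range of lengths is empty for scalar time series, for which $T\ge r+3$ gives extrapolation at every $q\ge r$.

## 6. Conclusions

This paper analyzed the Bayesian prediction of LDS on sequences longer than the training sequences. A training length determined by the true system alone suffices for every state dimension of the learning model, although the model is then not identifiable. For large models, the length $\nu+3$ suffices and cannot be lowered in general. The Bayes and the Gibbs errors then have the exact orders $1/n$ and $1/\sqrt n$. Whether the Bayes error is $O(1/n)$ for every $q$ at $T=\nu+3$ remains open.
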